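# Conditioning on One Collision: A Short Proof of the Lu–Wang Variance Ratio for Graph Size Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

The number of nodes in a graph can be estimated from the collisions in a random sample. Lu and Wang gave an approximate formula for the ratio between the variances of this estimator under uniform and degree-proportional sampling. We prove their formula by computing a single conditional mean, the expected number of collisions given that the first two draws collide. As in their derivation, the draws are independent, the variances are first-order (Delta method) variances, and the normalized second moment $\Gamma$ of the degrees enters the estimator as a constant. Our ratio is exact, and it reduces to theirs when the expected number of collisions is small relative to the sample size.

The same conditioning gives two supplements. If the expected number of collisions also tends to infinity, the formula holds for ordinary variances, once a zero count is replaced by one. If $\Gamma$ is estimated from the sample and the average degree is small, the correction term in the first-order formula must be divided by four.

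## 1. Introduction

A graph that is hidden behind a query interface cannot be counted directly, but it can often be sampled. Repeated nodes in the sample then reveal its size, because repetitions are rarer in larger graphs. Two natural designs are random node (RN) sampling, which is uniform, and random edge (RE) sampling, which selects nodes with probability proportional to size (PPS), the size being the degree.

**State of the art** Let the graph have $N$ nodes, let $\langle d^k\rangle$ be the $k$-th moment of its degrees, and put $\Gamma=\langle d^2\rangle/\langle d\rangle^2$. The main theorem of Lu and Wang [9, Theorem 1] states that, for a common sample size $n$,

$$
\frac{var(\widehat N_N)}{var(\widehat N_E)}\approx\frac{\Gamma}{1+b},
\qquad b=\frac{2n\langle d^3\rangle}{N\Gamma\langle d\rangle^3}. \tag{1}
$$

They assume that the expected number of collisions is much smaller than $n$, and that $n$ is much smaller than $N$. Their derivation linearizes the estimators and then treats the two designs separately. It uses a binomial model for RN. For RE it quotes a variance formula of Simpson [10] and discards the small terms.

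**Our contribution** We prove (1) from first principles, with one argument for both designs. The complete proof is Sections 3.1 and 3.2. The paper answers three questions.

- *Why does (1) hold?* The variance of the collision count equals its mean times the increase in that mean caused by one given collision. This increase is about $1+b$. The resulting ratio of first-order variances is exact, and we bound its distance from (1) (Theorem 1).

- *Is the linearization legitimate?* It is when the expected number of collisions tends to infinity while staying small relative to $n$, and a zero count is replaced by one. No condition on the shape of the degree distribution is needed (Corollary 1).

- *May $\Gamma$ be estimated from the same sample?* Suppose that there are no isolated nodes and that $\langle d\rangle$ times the expected number of collisions is small relative to $n$. Then the first-order ratio is $\Gamma/(1+b/4)$ asymptotically, so (1) remains valid for this estimator exactly when $b$ is negligible (Proposition 1).

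The last two answers are supplements. The proof of Theorem 1 does not use them.

## 2. The Background

### 2.1. Sampling Methods and Their Estimators

The nodes $1,\dots,N$ have degrees $d_1,\dots,d_N$. These may be any nonnegative weights, at least two of which are positive. A sample consists of $n\ge2$ independent draws $X_1,\dots,X_n$, each equal to node $i$ with probability $p_i$. For RN sampling $p_i=1/N$, and for RE sampling $p_i=d_i/(N\langle d\rangle)$.

This is the model analysed in [9]. The RE law is obtained by keeping one random endpoint from each of $n$ independent uniform edges. Table 1 lists our notation.

Table 1: Summary of notations

| Notation | Definition | RN | RE |
|---|---|---|---|
| $C$ | number of pairs $j<k$ with $X_j=X_k$ | | |
| $q$ | $\sum_i p_i^2$ | $1/N$ | $\Gamma/N$ |
| $r$ | $\sum_i p_i^3/q$ | $1/N$ | $\langle d^3\rangle/(N\Gamma\langle d\rangle^3)$ |
| $\lambda$ | $\mathbb E(C)=\binom n2q$ | $\lambda_N$ | $\lambda_E=\Gamma\lambda_N$ |

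We have $q<1$, and $r\ge q$ by the Cauchy–Schwarz inequality. For RE sampling, $b=2nr$.

The estimators compared in (1) are [9, Eqs. 5 and 8]

$$
\widehat N_N=\binom n2\frac1C,\qquad \widehat N_E=\binom n2\frac{\Gamma}{C}.
$$

Each equals $N\lambda/C$ under its own design.

For small samples $C$ vanishes with positive probability, so these estimators have no finite variance in the literal sense. The quantity computed in [9, Eqs. 12 and 28] is the variance of the first-order Taylor polynomial about the mean. We denote it by $var_1$. The Taylor polynomial of $N\lambda/C$ is $N(2-C/\lambda)$, and so

$$
var_1(\widehat N)=\frac{N^2}{\lambda^2}\,var(C). \tag{2}
$$

### 2.2. Illustrating Example

Take the path with degrees $(1,2,1)$ and three RE draws. Then $q=3/8$, $r=5/12$ and $\lambda=9/8$. The count $C$ takes the values $0,1,3$ with probabilities $6/32$, $21/32$, $5/32$, so its variance is $51/64$.

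Now suppose that the first two draws collide. The third draw joins them with probability $r$, so the expected count becomes $1+2r=11/6$. The increase is $11/6-9/8=17/24$, and multiplying by $\lambda$ gives $51/64$ again. Section 3.1 is this calculation in general.

### 2.3. Earlier Work on Collision Counts

Katzir, Liberty and Somekh [8] analysed graph size estimation from degree-biased collisions. The formula for $var(C)$ is much older and is due to Simpson [10]. Tiffeau-Mayer [13] derives it from multinomial moments. The shortest self-contained derivations we know work with pairs of collision indicators. Diakonikolas, Gouleakis, Peebles and Price [6, Lemma 3] split $\mathbb E(C^2)$ into four sums and subtract $\lambda^2$. Benjamini and Morris [4, Lemma 2] sum covariances to obtain an upper bound.

We regroup the covariance sum around one fixed pair, which turns it into a first-moment calculation. No triples or quadruples of draws are counted, and no terms of order $\lambda^2$ have to cancel. The device is the standard size-bias identity for a sum of indicators [1, Section 2.4], familiar from Poisson approximation [2]. We claim neither this identity nor Simpson's formula as new.

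The Appendix obtains a moment bound by applying Hölder's inequality to the same identity. That idea comes from Chatterjee [5]; see Barbour, Ross and Wen [3] for size-bias couplings. Skórski [11, 12] proves much sharper concentration bounds for $C$ by other methods. None of these results is assumed below.

## 3. Variances Of The Estimators

### 3.1. Variance of the Collision Count

**Lemma 1.** *If $T$ is a symmetric function of $X_1,\dots,X_n$, then*

$$
cov(C,T)=\lambda\,\bigl(\mathbb E(T\mid X_1=X_2)-\mathbb E(T)\bigr).
$$

*Proof.* By symmetry, each of the $\binom n2$ pairs contributes $q\,\mathbb E(T\mid X_1=X_2)$ to $\mathbb E(CT)$. Subtract $\lambda\,\mathbb E(T)$. □

**Lemma 2.** *For every sampling distribution,*

$$
var(C)=\lambda\,\bigl(1-q+2(n-2)(r-q)\bigr).
$$

*Proof.* Given $X_1=X_2$, their common value is $i$ with probability $p_i^2/q$, and the other draws are unaffected. Each other draw therefore hits the common value with probability $\sum_i p_i^3/q=r$.

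Thus the conditioning raises the collision probability from $q$ to $1$ for the pair $\{1,2\}$, and from $q$ to $r$ for the $2(n-2)$ pairs that share one index with it. It changes no other pair. Add these increases and apply Lemma 1 with $T=C$. □

### 3.2. RN vs. RE Sampling

In the following theorem and its discussion, $q$ and $r$ refer to RE sampling.

**Theorem 1.** *For every degree sequence and every common sample size $n\ge2$,*

$$
\frac{var_1(\widehat N_N)}{var_1(\widehat N_E)}
=\Gamma\left(1+\frac{2n\langle d^3\rangle}{N\Gamma\langle d\rangle^3}\right)^{-1}\frac{1-1/N}{1-\delta},
\qquad\text{where }\ 0\le\delta\le\frac{4\lambda_E+2}{n-1}.
$$

*In particular, the ratio is asymptotic to $\Gamma/(1+b)$ when $n,N\to\infty$ and $\lambda_E/n\to0$, uniformly in the degrees.*

*Proof.* Under RN sampling the bracket in Lemma 2 equals $1-1/N$. Since $\lambda_E=\Gamma\lambda_N$, Eq. 2 gives

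$$
\frac{var_1(\widehat N_N)}{var_1(\widehat N_E)}=\frac{\Gamma\,(1-1/N)}{1-q+2(n-2)(r-q)}. \tag{3}
$$

The denominator is $(1+2nr)(1-\delta)$, where

$$
0\le\delta=\frac{4r+(2n-3)q}{1+2nr}\le\frac2n+2nq\le\frac{4\lambda_E+2}{n-1}.\qquad\square
$$

This establishes (1) under the assumptions of [9], including their working regime in which $\lambda_E$ stays near 100. For example, $\lambda_E=100$ and $n=10^4$ give $\delta<0.041$.

The proof also explains the correction term. A node that has collided is likely to have a large degree, so it attracts about $nr$ further draws. Each of these forms two more collisions with the given pair, for a total of about $b=2nr$.

Finally, the numerator of Eq. 3 is $\Gamma-q$. Hence RE has the smaller first-order variance if and only if

$$
2(n-2)(r-q)<\Gamma-1.
$$

This is the exact form of the tipping point in [9, Eq. 18].

### 3.3. When Ordinary Variances Are Used

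Let $\widetilde N=N\lambda/\max(C,1)$. This estimator agrees with $\widehat N$ whenever a collision is observed, and it has a finite variance.

**Lemma 3.** *As $\lambda\to\infty$, uniformly over all $n$ and all sampling distributions with $q\le1/2$,*

$$
var(\widetilde N)=(1+o(1))\,var_1(\widehat N).
$$

The proof is in the Appendix.

**Corollary 1.** *If $\lambda_N\to\infty$ and $\lambda_E/n\to0$, then, uniformly in the degrees,*

$$
\frac{var(\widetilde N_N)}{var(\widetilde N_E)}=(1+o(1))\,\frac{\Gamma}{1+b}.
$$

*Proof.* We have $\lambda_E\ge\lambda_N\to\infty$, which forces $n\to\infty$. Also $1/N\le\Gamma/N=2\lambda_E/(n(n-1))\to0$. So Lemma 3 applies to both designs, and Theorem 1 gives the result. □

### 3.4. When Γ Is Estimated

In this subsection we use RE sampling and assume that every $d_i\ge1$. In practice $\Gamma$ is replaced by [9, Eqs. 9 and 10]

$$
\widehat\Gamma=\Bigl(\frac1n\sum_j d_{X_j}\Bigr)\Bigl(\frac1n\sum_j \frac1{d_{X_j}}\Bigr).
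$$

Write $\widehat N_P=\binom n2\widehat\Gamma/C$. Its first-order variance is defined by linearizing in $C$ and in both sample means. The appendix of [9] treats the fluctuation of $\widehat\Gamma$ as negligible, and Lemma 1 lets us determine when it is.

**Proposition 1.** *With $\kappa=\langle d\rangle\langle 1/d\rangle$,*

$$
var_1(\widehat N_P)=\frac{N^2}{\lambda}\left(1+\frac{(n-5)r}{2}+q+\frac\lambda n\Bigl(\kappa-\frac2\Gamma\Bigr)\right). \tag{4}
$$

*Consequently, if $n\to\infty$ and $\langle d\rangle\lambda_E/n\to0$, then*

$$
\frac{var_1(\widehat N_N)}{var_1(\widehat N_P)}=(1+o(1))\,\frac{\Gamma}{1+b/4}.
$$

*Proof.* Let $A$ and $H$ be the sample means of $p_{X_j}/q$ and $1/(Np_{X_j})$. Both have expectation one, and $\widehat N_P=N\lambda AH/C$. The first-order Taylor polynomial is $N(T-C/\lambda)$, where $T=A+H$. Independence and Lemma 1 give, respectively,

$$
var(T)=\frac1n\Bigl(\frac rq+\frac2\Gamma+\kappa-4\Bigr),\qquad
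\frac{cov(C,T)}{\lambda}=\frac2n\Bigl(\frac rq+\frac1\Gamma-2\Bigr).
$$

Therefore

$$
\frac{var_1(\widehat N_P)}{N^2}=\frac{var(C)}{\lambda^2}+\frac1n\Bigl(\kappa+4-\frac2\Gamma-\frac{3r}q\Bigr).
$$

Substituting Lemma 2 and $\lambda/n=(n-1)q/2$ gives Eq. 4.

For the limit, note that $(n-5)r/2=(1-5/n)\,b/4$. The last two terms in the bracket of Eq. 4 tend to zero, because $q\le2\lambda/n$, $\kappa\le\langle d\rangle$ and $\Gamma\ge1$. Finally, $var_1(\widehat N_N)=N^2(1-1/N)/\lambda_N$, and $1/N\le q\to0$. □

The difference between $b$ and $b/4$ can matter even when $\lambda_E\ll n\ll N$. Take a cycle on $N-1$ nodes, add a hub adjacent to $\lfloor\sqrt N\rfloor$ of them, and let $n\sim20\sqrt N$. Then

$$
\sum d_i\sim2N,\qquad \sum d_i^2\sim5N,\qquad \sum d_i^3\sim N^{3/2},
$$

so $\Gamma\to5/4$, $\lambda_E\to250$ and $b\to4$. The first-order variance ratio tends to $1/4$ when $\Gamma$ is known, and to $5/8$ when it is estimated.

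## 4. Discussions and Conclusions

The Lu–Wang formula records two effects of PPS sampling. Collisions become $\Gamma$ times as frequent, which reduces the variance. They also arrive in clusters, which increases it by a factor of about $1+b$. Conditioning on one collision measures the second effect directly.

The formula is correct for the estimator that uses $\Gamma$ as a constant. When $\Gamma$ is estimated, a sample rich in high-degree nodes tends to inflate both $\widehat\Gamma$ and $C$, and the two errors partly cancel. We have established this last statement for first-order variances only.

All our results concern independent draws. They do not address random walks, or samples that keep both endpoints of each edge.

## 5. Appendix: Proof of Lemma 3

Assume $\lambda\ge1$, and write $\|Z\|_k=(\mathbb E|Z|^k)^{1/k}$. Fix $k=16$, so that all implied constants are absolute.

*A moment bound.* Let $J$ be independent of the sample, with $\mathbb P(J=i)=p_i^2/q$. The sequence $(J,J,X_3,\dots,X_n)$ has the law of the sample given $X_1=X_2$. Its collision count is $C+\Delta$, where

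$$
\Delta=\mathbf 1_{\{X_1\ne X_2\}}+2K(J)-K(X_1)-K(X_2),\qquad K(i)=\#\{j\ge3:X_j=i\}.
$$

Given $J,X_1,X_2$, each of the three counts $K(\cdot)$ is binomial with mean at most $n\sqrt q\le2\sqrt\lambda$. A binomial variable with mean $\mu$ has $j$-th factorial moment at most $\mu^j$, so its $k$-th moment is $O(1+\mu^k)$. Hence $L=\|\Delta\|_k=O(\sqrt\lambda)$.

Put $M=\|C-\lambda\|_k$ and apply Lemma 1 with $T=(C-\lambda)^{k-1}$. The mean value theorem and Hölder's inequality give

$$
M^k=\lambda\,\mathbb E\bigl[(C-\lambda+\Delta)^{k-1}-(C-\lambda)^{k-1}\bigr]\le k\lambda L\,(M+L)^{k-2}.
$$

So either $M\le L$ or $M^2\le k2^{k-2}\lambda L$. In both cases $M=O(\lambda^{3/4})$.

*The Taylor remainder.* Let $Y=1-C/\lambda$, and define $R$ by $\widetilde N/N=1+Y+R$. Then $\mathbb E(Y)=0$ and $\|Y\|_{16}=O(\lambda^{-1/4})$. By Eq. 2, Lemma 2 and $r\ge q$,

$$
\|Y\|_2^2=\frac{var_1(\widehat N)}{N^2}\ge\frac{1-q}{\lambda}\ge\frac1{2\lambda}.
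$$

If $C\ge1$, then $R=Y^2\lambda/C$. If $C=0$, then $Y=1$ and $R=\lambda-2$. Thus $|R|\le\lambda Y^2$ always.

Let $0<\varepsilon\le1/2$. When $|Y|\le\varepsilon$, we have $C\ge\lambda/2$, so $|R|\le2\varepsilon|Y|$. Otherwise $|R|\le\lambda\varepsilon^{-6}Y^8$. It follows that

$$
\|R\|_2\le2\varepsilon\|Y\|_2+\lambda\varepsilon^{-6}\|Y\|_{16}^8
\le\bigl(2\varepsilon+O(\varepsilon^{-6}\lambda^{-1/2})\bigr)\|Y\|_2 .
$$

For large $\lambda$, the choice $\varepsilon=\lambda^{-1/14}$ gives $\|R\|_2=o(\|Y\|_2)$. The standard deviations of $Y+R$ and $Y$ differ by at most $\|R\|_2$, which proves the lemma. □
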